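# The feedback needed by thresholds in layered neural networks at zero temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The storage capacity of a layered Hebbian network with pattern activity $a$ is studied as a function of the number of bits per layer that its threshold receives about the network state. All results concern the zero-temperature recursion for infinitely wide layers, with retrieval required from a set of cues of positive area. For every $a<1/2$, less than one bit per layer suffices to reach the largest capacity allowed by any threshold. The constant one is sharp as $a\to0$, and in this limit we determine the loss of capacity at every smaller rate. With $L=|\ln a|$, the best constant threshold asymptotically loses a fraction $(2\ln2-1)/\sqrt{2L\ln L}$. We construct a periodic threshold, using no feedback, that loses only $(2\ln2-1)/(2L)$, and prove that no prescribed sequence does asymptotically better.

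## 1. Introduction

Threshold control in networks with low activity has been examined for diluted [1, 2], sequential [3] and layered [4, 5] models. For the layered model, Bollé and Massolo [4] compared the self-control threshold of [1], which follows the cross-talk noise, with a constant threshold optimised externally. At zero temperature they found numerically that self-control wins for activities below about $0.05$. These works compare particular rules. They leave open how much of the advantage is due to observing the network, and how much could be obtained from a better external choice.

The capacity of sparse Hebbian networks behaves as $1/(2aL)$, where $L=|\ln a|$ [6], and it approaches this form very slowly [3, 7]. A constant threshold already attains the leading term. The comparison of capacities is therefore decided by the corrections.

We consider all threshold rules at once and classify them by the number $R$ of bits per layer that they use. We work with the zero-temperature recursion of [4] and require retrieval from a set of cues of positive area. Let $\alpha^*$ be the largest capacity allowed by any threshold, and put

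$$g(y)=y-1-\ln y .$$

For $a\to0$ we obtain the following losses, each up to a factor $1+o(1)$.

| Threshold | Relative loss $1-\alpha_c/\alpha^*$ |
|---|---|
| self-control as in [4] | at least $1/\sqrt{4\pi L}$ |
| best constant | $(2\ln2-1)/\sqrt{2L\ln L}$ |
| best prescribed sequence | $(2\ln2-1)/(2L)$ |
| best rule with a fixed rate $R<1$ | $g(2^{R-1})/L$ |

The third line is attained by a periodic threshold. For sufficiently small $a$ this threshold thus has a larger capacity than both thresholds of [4], without observing the network. We also prove that for every $a<1/2$ some rate below one bit gives no loss at all.

The rate used here is a version of the feedback entropy or invariance entropy of control theory [8, 9]. Lower bounds from volume growth and upper bounds from periodic orbits are standard there, and matching bounds are known for uniformly hyperbolic systems [10]. Our fixed points are saddles, for which those two standard bounds differ. We close the gap by turning the expanding direction onto the contracting one. This idea goes back to Millionshchikov and Mañé (see [11]); here it has to be realised with the threshold alone. Stabilisation by periodic forcing is known as vibrational control [12], and an oscillating threshold has been used for another purpose in a modular network [13]. The tools that we need are proved below.

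Section 2 defines the model and the capacities. Section 3 analyses the recursion. Section 4 contains the threshold constructions and the inequality behind the lower bound. The theorems are stated and proved in Section 5, and Section 6 discusses their scope.

## 2. The model

Each layer $t=1,2,\dots$ has $N$ neurons $\sigma_i(t)\in\{0,1\}$ and $\alpha N$ patterns. The pattern entries $\xi_i^\mu(t)\in\{0,1\}$ are independent with mean $a\in(0,1/2)$, and $b=1-a$. At zero temperature

$$\sigma_i(t+1)=\Theta\Big(\sum_jJ_{ij}(t)(\sigma_j(t)-a)-\theta(t)\Big),\qquad J_{ij}(t)=\frac1{Nab}\sum_\mu(\xi_i^\mu(t+1)-a)(\xi_j^\mu(t)-a).$$

For $N\to\infty$ the *state* of a layer is $x=(M,\Delta)$. Here $M>0$ is the main overlap and $\Delta$, written $\sqrt{\alpha D}$ in [4], is the width of the cross-talk noise. A state and a threshold determine a *point* $(u,z)$:

$$u=\frac{bM-\theta}{\Delta},\qquad z=\frac{aM+\theta}{\Delta},\qquad s=u+z=\frac M\Delta,\qquad w=bz-au=\frac\theta\Delta . \tag{1}$$

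Let $\phi$ be the standard Gaussian density and $\Psi$ its upper tail. Put $\gamma_1=1-\Psi(u)$, $\gamma_0=\Psi(z)$ and

$$m=\gamma_1-\gamma_0,\qquad q=am+\gamma_0,\qquad Q=(1-2a)q+a^2,\qquad \chi=a\phi(u)+b\phi(z). \tag{2}$$

With a prime denoting the next layer, the recursion of [4], which extends that of [14], reads

$$M'=m,\qquad \Delta'^2=V\equiv\alpha Q+\chi^2 . \tag{3}$$

We take (1)–(3) as the definition of the dynamics.

A *cue* is a pair $0\le\gamma_0<\gamma_1\le1$, giving the firing probabilities on the inactive and active sites of the pattern on the first layer. Its state is $M=m$, $\Delta^2=\alpha Q$, with $m$ and $Q$ as in (2). The map from cues to states is a diffeomorphism onto its image. The stored pattern is the cue $(0,1)$. A trajectory *retrieves* if $M(t)$ does not tend to zero. In all our constructions $M(t)$ stays bounded away from zero.

A *control* assigns a threshold sequence to each cue in some set. If it uses $n_t$ different segments $(\theta(1),\dots,\theta(t))$, its *rate* is $\limsup_t t^{-1}\log_2n_t$. It *succeeds* if the set has positive area and all its trajectories retrieve. Positive area excludes cues that have to be tuned with infinite precision. It holds whenever some cue converges to an attracting fixed point or cycle.

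Let $\alpha_R$ be the supremum of the loadings at which a control of rate at most $R$ succeeds. Define $\alpha_{\rm ext}$ in the same way for a single prescribed sequence, and $\alpha_{\rm const}$ for a single constant threshold. Then $\alpha_{\rm const}\le\alpha_{\rm ext}\le\alpha_R$.

Our lower bounds on the rate allow the control to know the cue exactly. Our constructions with feedback only send messages about the present state. That state can be found without knowing the pattern, since the synaptic inputs have second moment $abM^2+\Delta^2$ and third moment $ab(1-2a)M^3$.

## 3. Dynamics at zero temperature

### 3.1. Arbitrary activity

On the half-plane $s>0$ define

$$H(u,z)=\ln\frac{s\sqrt V}{m},\qquad \hat\alpha(u,z)=\frac{m^2/s^2-\chi^2}{Q}.$$

Equation (3) gives

$$\ln s'=\ln s-H,\qquad \frac1{s'^2}-\frac1{s^2}=(\alpha-\hat\alpha)\frac{Q}{m^2}. \tag{4}$$

The points with $\hat\alpha=\alpha$, or equivalently $H=0$, correspond to the fixed points $M=m$, $\Delta=m/s$, $\theta=wm/s$.

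The quantity $m/s$ is the mean of $\phi$ on $[-u,z]$, and $Q\ge a^2$. Hence $\hat\alpha$ is positive for $u=z>0$, tends to zero uniformly as $s\to0$, and has non-positive upper limit at infinity. It therefore attains its maximum,

$$\alpha^*=\max\hat\alpha .$$

For $\alpha>\alpha^*$, equation (4) shows that $s^{-2}$ grows by at least $(\alpha-\alpha^*)a^2$ per layer. Since $\Delta$ is bounded, no thresholds then give retrieval.

Write $c=\alpha(1-2a)$. The partial derivatives are

$$m_u=\phi(u),\quad m_z=\phi(z),\quad V_u=a\phi(u)(c-2\chi u),\quad V_z=-b\phi(z)(c+2\chi z). \tag{5}$$

Distances and areas of states will be measured in the coordinates $(\ln M,\ln\Delta)$. One step at a fixed threshold has Jacobian matrix and determinant

$$\Lambda=\begin{pmatrix}m_u/m&m_z/m\\ V_u/2V&V_z/2V\end{pmatrix}\begin{pmatrix}bs&-u\\ as&-z\end{pmatrix},\qquad \mathcal J=\frac{sw\,\phi(u)\phi(z)(c+2\chi w)}{2mV}. \tag{6}$$

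For $\theta>0$ this step is a diffeomorphism onto its image. Indeed, the state is determined by $(u,z)$, and $w>0$. Along a level curve of $m$, $w$ decreases with $\gamma_0$, so the part with $w>0$ is an interval. On that interval $dV/d\gamma_0=c+2\chi w>0$, which proves injectivity.

**Lemma 1.** *Every fixed point $x_*$ can be reached from the stored pattern in two steps.*

*Proof.* The means of $(\sigma-a)^2$ and $(\xi-a)(\sigma-a)$ are $Q$ and $abm$, so $Q\ge abm^2$ by the Cauchy–Schwarz inequality. Thus $s_*\le(\alpha ab)^{-1/2}=s(1)$.

Next, $-um\le\phi(u)$ gives $am(c-2\chi u)\le cq+2\chi^2<2V$. By (5), $s'=m/\sqrt V$ therefore increases with $u$ at fixed $z$. Starting from $s(1)$, the choice $z=z_*$ gives $s'\ge s_*$, while $s'\to0$ as $z\to\infty$. Some first threshold thus gives $s(2)=s_*$. Choose the second so that $z=z_*$. ∎

### 3.2. Low activity

Put

$$\ell=\sqrt{2L},\qquad v=\sqrt{2\ln\ell},\qquad \kappa=v/\ell,\qquad S=(a\alpha)^{-1/2},\qquad \epsilon=\gamma_0/a .$$

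In all low-activity arguments $a$ is sufficiently small and

$$\alpha^*e^{-1/(2\ell)}\le\alpha\le\alpha^*. \tag{7}$$

Estimates refer to $a\to0$ and are uniform in these loadings and in the points concerned. We write $X\simeq Y$ for $X=(1+o(1))Y$, and we use $\Psi(y)\sim\phi(y)/y$ for large $y$.

Evaluating $\hat\alpha$ at $(v,\ell)$ gives $(a\alpha^*)^{-1/2}\le\ell+v+0.2+o(1)$. Hence $S\le\ell+v+1/2$. Define the rectangle

$$\Omega=\{(u,z):\ u\le v+2,\ \ z\le\ell+2,\ \ \Psi(u)\le4/\ell,\ \ \epsilon\le4/\ell\}.$$

Its last two conditions imply $u\ge v-o(1)$ and $z\ge\ell-o(1)$.

**Lemma 2.** *All points of a retrieving trajectory, and all points with $\hat\alpha\ge\alpha$, lie in $\Omega$. Moreover, $S=\ell+v+O(1)$.*

*Proof.* Let $S_1=\ell+v+1$. From $V\ge cq$ we have

$$s'\le\frac{S}{\sqrt{1-2a}}\,\frac{m}{\sqrt{m+\epsilon}}\le\Big(S_1-\frac14\Big)\frac{m}{\sqrt{m+\epsilon}}. \tag{8}$$

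The same bound holds for a cue, so $s\le S_1$ along every trajectory.

Suppose that a point has $s'\ge(1-\frac1{4S_1})s$. Then $s\le S_1m/\sqrt{m+\epsilon}$. Applying Cauchy–Schwarz to

$$m=\int_z^\infty(e^{sy-s^2/2}-1)\phi(y)\,dy$$

gives $m^2\le(e^{s^2}-1)a\epsilon$. If $s\le1$, this would imply $1\le S_1\sqrt{2a}$, which is false. So $s>1$, and consequently $m\ge S_1^{-2}$ and $\epsilon\le S_1^2$. These bounds give $u\ge-O(v)$ and $z\ge\ell-o(1)$. In turn $m\ge s^2/S_1^2\ge1-O(v/\ell)$, so $u\ge v-o(1)$. We conclude that $s\ge\ell+v-o(1)$.

It follows that $s$ decreases geometrically to zero once it is below $\ell+v-1/2$. Every point in the statement therefore has $s'\ge\ell+v-1/2$ and $s\le S_1$. Now (8) gives $(m+\epsilon)/m^2\le1+3/\ell$, whence $1-m+\epsilon\le3/\ell$. Together with $u+z\le S_1$, this puts the point in $\Omega$. The lower bound on $S$ follows from (8) at a maximum of $\hat\alpha$. ∎

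As coordinates on $\Omega$ we also use the rescaled probabilities of the two kinds of error,

$$A=\ell v\,\Psi(u),\qquad B=L\,\Psi(z)/a .$$

Here $A$ ranges from $o(1)$ to $4v$, and $B$ from $o(1)$ to $2\ell$. Throughout $\Omega$ we have $\chi=O(a)$, $m=1-O(1/\ell)$ and $S^2V=1+O(1/\ell)$. Equation (5) gives

$$\begin{gathered}dA/du\simeq-vA,\qquad dB/dz\simeq-\ell B,\\ (\ln m)_u\simeq(\ln V)_u\simeq A/\ell,\qquad(\ln m)_z\simeq2aB/\ell,\qquad(\ln V)_z\simeq-2B/\ell .\end{gathered}\tag{9}$$

Consequently, still throughout $\Omega$,

$$\ell H_u=1-\frac A2+o(1+A),\qquad \ell H_z=1-B+o(1+B),\qquad \frac{\partial H}{\partial\ln\alpha}\simeq\frac12, \tag{10}$$

$$\mathcal J\simeq AB,\qquad(\ln\mathcal J)_u\simeq-v,\qquad(\ln\mathcal J)_z\simeq-\ell . \tag{11}$$

Since $\min_\Omega H=0$ at $\alpha=\alpha^*$, we also have

$$\min_\Omega H\simeq-\tfrac12\ln(\alpha^*/\alpha). \tag{12}$$

Suppose now that $A$ and $B$ stay in a fixed compact subset of $(0,\infty)$. Differentiating (5) gives $(\ln m)_{uu}\simeq(\ln V)_{uu}\simeq-vA/\ell$, $(\ln V)_{zz}\simeq2B$ and $(\ln m)_{zz}=O(a)$. Both mixed derivatives are $O(\ell^{-2})$. Hence the second derivatives of $\ln\mathcal J$ are $O(1)$, and

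$$H_{uu}\simeq\frac{vA}{2\ell},\qquad H_{zz}\simeq B,\qquad H_{uz}=O(\ell^{-2}),\qquad \Lambda\simeq\begin{pmatrix}A&-\kappa A\\ A/2&B\end{pmatrix}. \tag{13}$$

The last relation holds entry by entry.

## 4. Thresholds

### 4.1. Self-control at a finite rate

A *loop* at a fixed point $x_*$ is a finite threshold sequence that leads from $x_*$ back to $x_*$. Its Jacobian is always taken with these thresholds held fixed. The following covering argument, valid for every $a$, is of the kind used in [8, 10].

**Lemma 3.** *Let $x_*$ be a fixed point with $w>0$ and $H_u\ne H_z$. There is a constant $C$ such that every loop at $x_*$, of length $n$ and with Jacobian $P$, yields a successful control of rate at most*

$$\frac{1}{n+2}\log_2\big(C\max\{1,\|P\|,|\det P|\}\big).$$

*This control retrieves all cues sufficiently close to the stored pattern.*

*Proof.* Consider two steps starting at $x_*$. The first threshold changes the intermediate value of $s$ to first order, because $H_u\ne H_z$. The second changes $z$ at that value of $s$. The map $(u,z)\mapsto(m,V)$ is regular because $c+2\chi w>0$. By the implicit function theorem, every state near $x_*$ can be sent exactly to $x_*$ by two thresholds near $\theta_*$. These two-step maps have a common local Lipschitz constant $C_1$.

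Take a disc of radius $\varrho$ about $x_*$. For small $\varrho$, its image under the loop lies within distance $\varrho$ of an ellipse whose semi-axes are $\varrho$ times the singular values of $P$. The image is thus covered by at most $C\max\{1,\|P\|,|\det P|\}$ discs of radius $\varrho/C_1$.

After the loop, send the index of a disc containing the state, and apply the two thresholds that take its centre to $x_*$. The state returns to the original disc, and the procedure is repeated. By Lemma 1 and continuity, two initial thresholds bring all cues near the stored pattern into that disc. ∎

### 4.2. Optimising the expansion of area

Write $\alpha=\alpha^*e^{-d/L}$, and let

$$\mathcal J_*(\alpha)=\min\{\mathcal J(u,z):\hat\alpha(u,z)=\alpha\}$$

be the smallest determinant of a fixed point. The next lemma will show that no retrieving trajectory expands area more slowly in the long run.

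**Lemma 4.** *Fix $d_1>0$ and let $0\le d\le d_1$. For small $a$, the minimum $\mathcal J_*$ is attained at a point $p_*=(u_*,z_*)$ with*

$$A=2+o(1),\qquad B=B_d+o(1),\qquad \ell^2H_u=O(v),$$

*where $B_d\in(0,1]$ solves $g(B_d)=d$. For every $0<K<\mathcal J_*$ there is a constant $C_K$ such that*

$$\ln\mathcal J+C_KH\ge\ln K\qquad\text{on all of }\Omega . \tag{14}$$

*For $d=0$, the point $p_*$ is the only maximum of $\hat\alpha$.*

*Proof.* Choose $\delta\in(0,1)$ with $g(\delta)>d_1$. For $0\le\eta\le1-\delta$ put $G=\ell^2H+\eta\ln\mathcal J$. By (10) and (11),

$$G_u/\ell=1-A/2+o(1+A),\qquad G_z/\ell=1-\eta-B+o(1+B).$$

On each side of $\Omega$, $G$ decreases in the inward direction. Every minimum is therefore interior, with $A=2+o(1)$ and $B=1-\eta+o(1)$.

On the rectangle $1\le A\le3$, $\delta/2\le B\le2$, equation (13) gives

$$G_{uu}\simeq\ell vA/2,\qquad G_{zz}\simeq\ell^2B,\qquad G_{uz}=O(1).$$

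The Hessian is positive definite there. The minimum $p(\eta)$ is thus unique and depends smoothly on $\eta$. Differentiating $\nabla G=0$ along this curve gives

$$\frac{d\ln\mathcal J}{d\eta}=-(\nabla\ln\mathcal J)^{T}(\nabla^2G)^{-1}\nabla\ln\mathcal J\simeq-\frac1{1-\eta},\qquad \ell^2\frac{dH}{d\eta}=-\eta\frac{d\ln\mathcal J}{d\eta}\simeq\frac{\eta}{1-\eta}.$$

With (12), it follows that $\ell^2H(p(\eta))$ is increasing and equals $g(1-\eta)-d+o(1)$. It is non-positive at $\eta=0$, so it vanishes at some $\eta_*<1-\delta$. Put $p_*=p(\eta_*)$. This point has the stated values of $A$ and $B$, and $G_u=0$ gives $\ell^2H_u=O(v)$.

For $\eta>\eta_*$ we have $H(p(\eta))\ge0$. Minimality of $p(\eta)$ then implies

$$\ln\mathcal J+(\ell^2/\eta)H\ge\ln\mathcal J(p(\eta))\qquad\text{on }\Omega .$$

All fixed points lie in $\Omega$ and have $H=0$. Letting $\eta\downarrow\eta_*$ therefore shows that $\mathcal J(p_*)=\mathcal J_*$, and taking $\eta$ close to $\eta_*$ gives (14). For $d=0$, the maxima of $\hat\alpha$ are the minima of $H$, and $p(0)$ is the only one. ∎

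### 4.3. Modulating the threshold

For fixed $d>0$, the fixed point $x_*$ belonging to $p_*$ is a saddle. By (13) its eigenvalues are $\lambda_1\simeq2$ and $\lambda_2\simeq B_d$, with eigenvectors

$$e_1\simeq(2-B_d,\,1),\qquad e_2\simeq(2\kappa,\,2-B_d).$$

Lemma 3 applied to a constant loop gives about one bit per layer, however small $\mathcal J_*=\lambda_1\lambda_2$ may be. To do better we lower the threshold slightly for a few layers. An excess of overlap then produces spurious activity, whose cross-talk reduces the overlap again.

**Lemma 5.** *Fix $d>0$. For small $a$ there is a loop at $x_*$, of length $O(\ln L)$, whose Jacobian $W$ maps $e_1$ to a multiple of $e_2$.*

*Proof.* We first construct a continuous family of loops. Put $F(s,z)=\ell^2H(s-z,z)$ and consider the box

$$|s-s_*|\le\ell^{-2/3},\qquad B_d/2\le B\le5 .$$

In this box $z-z_*=O(1/\ell)$ and $A\simeq2$. Lemma 4 and (13) give $F_s=\ell^2H_u=O(v\ell^{1/3})$, so $F$ varies by $o(1)$ with $s$. By (10), $F_z=\ell(1-B+o(1))$. Integrating with (9), we find

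$$F=g(B)-g(B_d)+o(1).$$

Thus $|F|\le C$ in the box. On the smaller box with $B\le(1+B_d)/2$, we have $F_z>0$, and for each $s$ the range of $F$ contains $[-\delta,\delta]$. The positive constants $C$ and $\delta$ depend only on $d$.

Let $z_1$ correspond to $B=5$, and put $n_1=\lceil2\log_2\ell\rceil$ and $n_2=\lceil Cn_1/\delta\rceil$. For $\tau\in[0,1]$, start at $x_*$ and choose thresholds as follows.

1. For $n_1$ steps take $z=z_*+\tau(z_1-z_*)$. This changes $\ln s$ by an amount $\zeta$ with $|\zeta|\le Cn_1/\ell^2$.
2. For $n_2$ steps take the unique $z$ in the smaller box with $F(s,z)=\ell^2\zeta/n_2$. By (4), this restores $s=s_*$.
3. Take one step with $z=z_*$. This restores $x_*$.

Throughout, $s-s_*=O(\ell^{-1}\ln\ell)$, so the construction stays in the box. The loop depends continuously on $\tau$ and is constant for $\tau=0$.

We now follow the polar angle of the image of $e_1$. The angles of $e_1$ and $e_2$ satisfy $0<\omega_1<\omega_2<\pi/2$. Each matrix $\Lambda$ along the loop has positive trace and determinant, hence no negative eigenvalue. It turns every vector through an angle in $(-\pi,\pi)$, and this defines a continuous increasing map of the angle, regarded as a real number. By the signs in (13), this map sends $0$ above $0$ and $\pi/2$ above $\pi/2$. The angle therefore stays positive, and once it has reached $\pi/2$ it cannot fall below $\pi/2$.

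For $\tau=0$ the final angle is $\omega_1$. For $\tau=1$, suppose that the angle stayed below $\pi/2$ during the first stage. Each step would then multiply the slope of the vector by at least $\Lambda_{22}/\Lambda_{11}>2$. The initial slope exceeds $1/3$, so after $n_1-1$ steps it would exceed $\ell^2/6$. But a slope above $\Lambda_{11}/|\Lambda_{12}|\simeq\ell/v$ makes the next first component negative, a contradiction.

The final angle is thus at least $\pi/2$ for $\tau=1$. By continuity it equals $\omega_2$ for some $\tau$. ∎

## 5. Results

### 5.1. Finite rate and periodic thresholds at low activity

**Theorem 1.** *Fix $d>0$ and let $\alpha=\alpha^*e^{-d/L}$. For sufficiently small $a$, the infimum of the rates of successful controls is exactly*

$$\max\{0,\log_2\mathcal J_*(\alpha)\},\qquad\text{where }\ \mathcal J_*(\alpha)=2B_d+o(1).$$

*The lower bound and the estimate of $\mathcal J_*$ hold uniformly on every bounded interval $0\le d\le d_1$. If $\mathcal J_*<1$, a single threshold sequence, periodic after its first two terms, retrieves all cues sufficiently close to the stored pattern.*

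*Proof.* The estimate of $\mathcal J_*$ follows from Lemma 4 and (11).

For the lower bound, fix $0<K<\mathcal J_*$ and any $t$ thresholds. Let $Z$ be the set of initial states whose first $t$ points lie in $\Omega$. If $Z$ is non-empty, the thresholds are positive, so the $t$-step map is injective. It sends $Z$ into a compact set that depends neither on $t$ nor on the thresholds.

On $Z$, the sum of $H$ over these steps is $\ln s(1)-\ln s(t+1)$, which is bounded. By (14), the determinant of the $t$-step map is at least a constant times $K^t$. Hence

$$\operatorname{area}(Z)\le CK^{-t},$$

with $C$ independent of $t$ and of the thresholds. By Lemma 2, the initial states of a successful control are covered by $n_t$ such sets. Its rate is therefore at least $\log_2K$, and we let $K\uparrow\mathcal J_*$.

For the upper bound, stay at $x_*$ for $j$ steps, run the loop of Lemma 5, and stay for another $j$ steps. The resulting loop has Jacobian $P_j=\Lambda^jW\Lambda^j$. In the basis $e_1,e_2$ we have $W_{11}=0$, so

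$$P_j=\begin{pmatrix}0&\mathcal J_*^{\,j}W_{12}\\ \mathcal J_*^{\,j}W_{21}&\lambda_2^{2j}W_{22}\end{pmatrix}.$$

For fixed $a$ and $j\to\infty$, the length is $2j+O(1)$, the norm is $O(\mathcal J_*^{\,j})$ and the determinant is $O(\mathcal J_*^{\,2j})$. Lemma 3 applies because $\ell(H_z-H_u)\simeq1-B_d>0$, and it gives the stated rate.

If $\mathcal J_*<1$, then $\|P_j\|<1$ for large $j$. Repeating this loop, without any message, attracts a neighbourhood of $x_*$ to a periodic orbit. Lemma 1 supplies the two initial thresholds. ∎

**Corollary.** *For fixed $0\le R<1$ and $a\to0$,*

$$\frac{\alpha_R}{\alpha^*}=1-\frac{g(2^{R-1})+o(1)}{L},\qquad \frac{\alpha_{\rm ext}}{\alpha^*}=1-\frac{2\ln2-1+o(1)}{2L}.$$

*Proof.* The function $2B_d$ decreases with $d$ and equals $2^R$ at $d=g(2^{R-1})$. For any larger fixed $d$, Theorem 1 gives a successful control of rate at most $R$, which is a single sequence if $R=0$. For any $\delta>0$, its uniform lower bound excludes all $0\le d\le g(2^{R-1})-\delta$. ∎

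### 5.2. Constant and self-control thresholds at low activity

Let $\alpha_{\rm sc}$ be the supremum of the loadings at which the self-control rule $\theta=\sqrt{-2\ln a}\,\Delta$ of [4] retrieves some cue.

**Theorem 2.** *For $a\to0$,*

$$\frac{\alpha_{\rm const}}{\alpha^*}=1-\frac{2\ln2-1+o(1)}{\sqrt{2L\ln L}},\qquad \frac{\alpha_{\rm sc}}{\alpha^*}\le1-\frac{1+o(1)}{\sqrt{4\pi L}} .$$

The upper bounds include trajectories that never reach equilibrium.

*Proof.* We begin with self-control. On $\Omega$ this rule gives $z=\ell+as$, so $B\simeq\ell/\sqrt{8\pi}$. Integrating (10) in $z$ from $B=1$, and using (12), gives

$$H\ge(1+o(1))B/\ell^2-(\tfrac12+o(1))\ln(\alpha^*/\alpha).$$

The partial sums of $H$ along a retrieving trajectory are bounded. Retrieval thus requires $\ln(\alpha^*/\alpha)\ge(1+o(1))/(\sqrt{2\pi}\,\ell)$. The loadings excluded in this way lie in the range (7), and the second assertion follows.

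For constant thresholds put $\hat d=\ell v\ln(\alpha^*/\alpha)$. Note that $\ell v\simeq\sqrt{2L\ln L}$ and $2g(1/2)=2\ln2-1$. Let $u_2$ correspond to $A=2$. Equations (9) and (10) give

$$\ell v\,\big(H(u,z)-H(u_2,z)\big)=g(A/2)+o(1), \tag{15}$$

uniformly in $z$ and for $A$ in compact subsets of $(0,\infty)$.

*Construction.* Take the point with $A=1-\delta$ and $B=1/2$. The maximum of $\hat\alpha$ has $A\simeq2$ and $B\simeq1$, and changing $B$ to $1/2$ changes $H$ by $O(\ell^{-2})$. By (15) and (10), our point is a fixed point at a loading with $\hat d=2g((1-\delta)/2)+o(1)$. By (13) its eigenvalues tend to $1-\delta$ and $1/2$, so it is attracting.

Its state is that of an interior cue, obtained by adding $\chi^2/c=o(\Psi(u))$ to both $\gamma_0$ and $\gamma_1$. The constant threshold therefore succeeds. Letting $\delta\downarrow0$ gives the lower bound on $\alpha_{\rm const}$.

*Converse.* Let $\hat d\le\hat d_0<2g(1/2)$, and choose $\delta\in(0,1/6)$ with $2g((1+3\delta)/2)>\hat d_0$. Consider a retrieving trajectory with constant $\theta$. Denote the upper and lower limits of $A$ and $B$ along it by $A_\pm$ and $B_\pm$.

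By (10), $H$ increases with $u$ where $A\le3/2$. With (12) and (15), this shows that $H$ has a positive lower bound on the part of $\Omega$ where $A\le1+3\delta$. Hence $A_+\ge1+3\delta$.

The next point is given by $u'=(bm-\theta)/\sqrt V$ and $z'=(am+\theta)/\sqrt V$. Lemma 2 forces $\theta S=\ell+O(1)$. Thus $u'=v+O(1)$ and $z'=\ell+O(1)$ for every point of $\Omega$. Differentiate these formulas using (9), and integrate along segments in the $(A,B)$ rectangle. If $[X]$ denotes the difference of $X$ between two points of $\Omega$, the result is

$$\begin{aligned}[\ln A']&=(1+o(1))[A]+(1+o(1))\kappa^2[B],\\ [\ln B']&=(1+o(1))[B]-(1+o(1))[A]/(2\kappa).\end{aligned}\tag{16}$$

We use the following observation twice. Let $X(t)$ be a bounded positive sequence such that $[\ln X']=[X]+o(1)X_+$ for all pairs of late times, and let $1\le X_0\le2$. Then

$$X_+\ge X_0+\delta\quad\Longrightarrow\quad X_-\ge X_0 . \tag{17}$$

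Otherwise there are arbitrarily late steps with $X\le X_0\le X'$. Comparing them with times at which $X$ approaches $X_+$ gives $\ln(X_+/X_0)\ge X_+-X_0-o(1)X_+$. This is impossible for small $a$, because $(g(X_+)-g(X_0))/X_+$ has a positive lower bound depending only on $\delta$.

Since $\kappa^2B=o(1)$ on $\Omega$, (17) applies to $A$ and gives $A_-\ge1+2\delta$. Next, apply the first line of (16) to times at which $A$ approaches $A_+$ and $A_-$. This yields

$$(1-o(1))(A_+-A_-)-2\kappa^2B_+\le\ln\frac{A_+}{A_-}\le\frac{A_+-A_-}{1+2\delta}.$$

Hence $A_+-A_-=O(\kappa^2B_+)$. At late times the last term in the second line of (16) is therefore $O(\kappa B_+)$, and (17) applies to $B$ with $X_0=1$. Either $B_-\ge1$ or $B_+<1+\delta$. By (11), the trajectory eventually stays in one of the sets

$$\Omega_1=\Omega\cap\{\mathcal J\ge1+\delta\},\qquad \Omega_2=\Omega\cap\{A\ge1+\tfrac32\delta,\ B\le1+\delta\}.$$

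The states whose points always lie in $\Omega_1$ form a null set, by the area argument of Theorem 1. For two trajectories that stay in $\Omega_2$, the inequality $|[B]|\le\kappa^{-3/2}|[A]|$ implies, by (16),

$$|[A']|\ge(1+\tfrac32\delta-o(1))\,|[A]|,\qquad |[B']|\le(1+\delta+o(1))\,\kappa^{-3/2}|[A]| .$$

The inequality is thus preserved, and a non-zero $[A]$ would grow without bound. The closed set of points that stay in $\Omega_2$ therefore meets each line $B=\text{const}$ at most once, so it is also null.

Since a step is a diffeomorphism onto its image, all preimages of these two sets are null. No constant threshold succeeds for $\hat d\le\hat d_0$. ∎

### 5.3. Arbitrary activity

At a maximum $(u,z)$ of $\hat\alpha$ define

$$\lambda=\frac{w\,(\phi(u)-\phi(z))}{m}.$$

**Theorem 3.** *For every $0<a<1/2$ we have $0\le\lambda<2$, and $\alpha_R=\alpha^*$ whenever $R>\log_2\max\{1,\lambda\}$. For sufficiently small $a$, $\alpha_R<\alpha^*$ whenever $R<\log_2\lambda$. Finally, $\lambda\to2$ as $a\to0$.*

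*Proof.* If $u>z$, exchanging $u$ and $z$ preserves $m/s$ and lowers both $Q$ and $\chi$. A maximum therefore has $z\ge|u|$, so $w>0$ and $\lambda\ge0$. Put $\bar\phi=m/s$. At $\alpha=\alpha^*$ the equations $H_u=H_z=0$ read

$$2\Big(1-\frac{\bar\phi}{\phi(u)}\Big)=\frac{am(c-2\chi u)}{V},\qquad 2\Big(\frac{\bar\phi}{\phi(z)}-1\Big)=\frac{bm(c+2\chi z)}{V}. \tag{18}$$

If $u\ge0$, the first right-hand side is less than one. Then $\phi(u)<2\bar\phi$, and $w\le s$ gives $\lambda<2$.

If $u<0$, write $[-u,z]=[y_0-h,y_0+h]$ with $0<h<y_0$, and put

$$f(y)=\tfrac12\big(\phi(y_0-y)+\phi(y_0+y)\big)=\phi(y_0)e^{-y^2/2}\cosh(y_0y).$$

The mean of $f$ on $[0,h]$ is $\bar\phi$. Since $w\le z$,

$$\lambda\le\frac{f(h)}{\bar\phi}\,\frac{(y_0+h)\tanh(y_0h)}{h}.$$

The logarithmic derivative of $f$ is $y_0\tanh(y_0y)-y$, which is concave for $y\ge0$ and vanishes at zero. If $\bar\phi\ge f(h)$, this derivative cannot be positive at $h$. Thus $y_0\tanh(y_0h)\le h$, and again $\lambda<2$.

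It remains to exclude $u<0$ with $\bar\phi<f(h)$. In that case $y_0>1$, since otherwise $f$ decreases. Also $\phi(u)-\bar\phi>\bar\phi-\phi(z)>0$, so comparison of the two equations (18) gives $a\phi(u)\ge b\phi(z)$. Introduce

$$r(y)=\frac{\Psi(y)}{\phi(y)}=\int_0^\infty e^{-y\nu-\nu^2/2}d\nu,\qquad k(y)=yr(y)=1+\frac{dr}{dy}.$$

The integral shows that $k$ is increasing and concave. Let $\bar k$ be its mean on $[-u,z]$. Multiply the equations (18) by $\gamma_1V/m$ and $\gamma_0V/m$, respectively, and add them. We obtain

$$2\bar kV=cq+2\chi\big(a\phi(u)k(-u)+b\phi(z)k(z)\big)\le cq+\chi^2\big(k(-u)+k(z)\big)\le cq+2\chi^2\bar k .$$

Since $V-\chi^2>cq$, this forces $\bar k<1/2$. On the other hand, concavity and monotonicity give

$$\bar k\ge\frac1{2y_0}\int_0^{2y_0}k\ge\frac12\int_0^2k=1-\frac{r(0)-r(2)}2>\frac12,$$

because $r(0)=\sqrt{\pi/2}$ and $r(2)>2/5$. This contradiction proves $\lambda<2$.

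At the maximum, $\nabla H=0$ makes the Jacobian triangular in the coordinates $(\ln s,\ln\Delta)$. Its first diagonal entry is $1$. At fixed $s$, a change of $\ln\Delta$ moves $(u,z)$ in the direction $(w,-w)$, and $\Delta'=m/s'$. The second diagonal entry is therefore $\lambda$.

On the line of constant $s$ through the maximum, $\hat\alpha$ is analytic and not constant. Its derivative is non-zero at all other nearby points. These are fixed points with $H_u\ne H_z$, at loadings that fill an interval just below $\alpha^*$. Their eigenvalues tend to $1$ and $\lambda$. Lemma 3, applied to long constant loops, gives $\alpha_R=\alpha^*$ for $R>\log_2\max\{1,\lambda\}$.

For small $a$ the maximum is unique by Lemma 4, and $\lambda=\mathcal J_*(\alpha^*)=2+o(1)$. By compactness, $\mathcal J_*(\alpha)\to\lambda$ as $\alpha\uparrow\alpha^*$. The lower bound of Theorem 1 then gives $\alpha_R<\alpha^*$ for $R<\log_2\lambda$. ∎

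## 6. Concluding remarks

At zero temperature and low activity, the gain in capacity over a constant threshold has two sources. Time dependence alone recovers all but a vanishing fraction of it. The remainder, a fraction $(\ln2-\frac12+o(1))/L$ of the capacity, requires feedback, and its full recovery costs $1-o(1)$ bits per layer.

The comparisons are asymptotic and do not conflict with the numerical results of [4], where the differences in capacity are small. A rough evaluation, not used in the proofs, gives $\alpha^*\approx4.75$ at $a=0.01$, against the value $4.72$ reported there for a constant threshold. It also gives $\lambda\approx0.8$ at $a=0.1$ and $\lambda\approx1.1$ at $a=0.05$. This suggests that the crossover observed in [4] is connected with $\lambda$ passing through one.

We have not estimated the size of the basin of the periodic threshold, which may be very small. Finite widths and non-zero temperatures are not covered. In the latter case the signal-to-noise ratio no longer obeys a closed recursion like (4), and the required rate remains to be determined.
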